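\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usetikzlibrary{positioning}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\dR}{\mathbb{R}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{The gap between port-Hamiltonian and passive\\ nonlinear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The nonlinear Kalman-Yakubovich-Popov (KYP) lemma, and with it the step from passivity to a port-Hamiltonian model, rests on the assumption that a differentiable storage function exists. We prove this assumption for smooth input-affine systems with a continuous storage function, provided that the feedthrough has a positive definite symmetric part and that the linearization is controllable along the lossless trajectories. No passivity margin and no growth condition is needed. The storage function obtained has a locally Lipschitz gradient, and it cannot in general be chosen of class $C^2$. Neither of the two hypotheses can be dropped. In particular, we give a controllable, observable and input strictly passive polynomial system of order three which has no port-Hamiltonian realization of any finite order with $C^2$ dynamics and a nonnegative $C^1$ Hamiltonian vanishing at the initial state.
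\end{abstract}
\textit{Keywords:} port-Hamiltonian systems, passive systems, nonlinear realizations, Kalman-Yakubovich-Popov inequality, Hamilton-Jacobi inequality, Aubry set\\[1ex]
\textit{MSC 2020:} 93C10 (primary), 93B15, 49L25, 37J51 (secondary)

\section{Introduction}
Port-Hamiltonian (pH) models describe a physical system through the gradient of its energy. Passivity, in contrast, is an integral inequality that makes no reference to derivatives. For minimal linear state space systems the two notions coincide, and Cherifi, Gernandt and Hinsen \cite{CGH} examined how they separate when minimality is given up or algebraic constraints are present. Here we ask what happens when linearity is given up. We consider systems $\Sigma$ of the form
\begin{align}\label{sys}
\begin{split}
\dot x(t)&=f(x(t))+g(x(t))u(t),\\
y(t)&=h(x(t))+D(x(t))u(t),
\end{split}
\end{align}
with state $x(t)\in\dR^n$ and with input and output $u(t),y(t)\in\dR^m$. Throughout, $f,g,h,D$ are of class $C^\infty$ on $\dR^n$, and $f(0)=0$, $h(0)=0$.

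A \emph{trajectory} is a solution of \eqref{sys} on an interval of positive length with $u\in L^2_{loc}$, and its \emph{supply} is $\int u^\top y\,dt$. It is \emph{complete} if its interval is open and the state is unbounded near each finite end point. We write $C^{1,1}$ for the class of differentiable functions with locally Lipschitz gradient. A function is \emph{semiconvex} near a point if it becomes convex on a ball around that point after adding a multiple of $|x|^2$, and \emph{semiconcave} if its negative is semiconvex. The four properties compared in \cite{CGH} have the following counterparts, see \cite{BIW,HM,vdS}.

\begin{itemize}
\item[\rm (pH)] $\Sigma$ is \emph{port-Hamiltonian} if there are a $C^1$ function $\Hc\geq0$ with $\Hc(0)=0$ and matrix functions $J,R,G,P,S,N$ of the state such that
\begin{align}\label{pH}
\begin{split}
&\begin{bmatrix}f&g\\h&D\end{bmatrix}=\begin{bmatrix}(J-R)\nabla\Hc&G-P\\(G+P)^\top\nabla\Hc&S+N\end{bmatrix},\\
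&J=-J^\top,\quad N=-N^\top,\quad W:=\begin{bmatrix}R&P\\P^\top&S\end{bmatrix}=W^\top\geq0.
\end{split}
\end{align}
\item[\rm (Pa)] $\Sigma$ is \emph{passive} if it has a \emph{storage function}, by which we mean a continuous function $\Sc\geq0$ with $\Sc(0)=0$ such that all trajectories satisfy
\begin{align}\label{diss}
\Sc(x(t_1))-\Sc(x(t_0))\leq\int_{t_0}^{t_1}u^\top y\,dt,\qquad t_0\leq t_1.
\end{align}
\item[\rm (KYP)] There is a $C^1$ function $\Sc\geq0$ with $\Sc(0)=0$ and
\begin{align}\label{kyp}
\begin{bmatrix}-2\nabla\Sc^\top f&h^\top-\nabla\Sc^\top g\\h-g^\top\nabla\Sc&D+D^\top\end{bmatrix}\geq0\quad\text{on }\dR^n.
\end{align}
\item[\rm (PR)] $\Sigma$ is \emph{positive real} if every trajectory on $[0,T]$ with $x(0)=0$ has nonnegative supply.
\end{itemize}
No regularity of the matrix functions is required in (pH). The ones constructed below are locally Lipschitz away from the critical points of $\Hc$, and we make no claim on their regularity at these points.

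As in the linear case, one has
\[
\text{(pH)}\quad\Longrightarrow\quad\text{(KYP)}\quad\Longrightarrow\quad\text{(Pa)}\quad\Longrightarrow\quad\text{(PR)}.
\]
For linear systems the middle implication is reversed by observing that the available storage is quadratic. For nonlinear systems the available storage is a value function and typically has kinks. Since the work of Moylan and Hill \cite{Moy,HM} it has therefore been customary to assume a differentiable storage function. We address three questions, of which the last two are the nonlinear versions of questions raised in \cite{CGH}.
\begin{itemize}
\item[\rm (Q1)] When does a passive system have a differentiable storage function?
\item[\rm (Q2)] When is a passive system port-Hamiltonian?
\item[\rm (Q3)] Does the input-output map of a positive real system always have a pH realization, possibly of higher order?
\end{itemize}

We call a trajectory of a passive system \emph{lossless} if \eqref{diss} is an equality along it for every storage function. Our answer to (Q1) uses two conditions.
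\begin{itemize}
\item[\rm (R)] $D(x)+D(x)^\top>0$ for all $x\in\dR^n$.
\item[\rm (C)] The linearization of $\dot x=f(x)+g(x)u$ along each complete lossless trajectory is controllable on every compact subinterval of positive length.
\end{itemize}
For a linear passive system, (C) is ordinary controllability. In general it can be verified with any one storage function, by inspecting the complete trajectories along which that function shows no dissipation. Nothing is assumed about the other trajectories.

Theorem~\ref{thm:kyp} states that under (R) and (C) a passive system has a $C^{1,1}$ solution of (KYP). The regularity cannot be raised to $C^2$, and the statement fails if either condition is removed. Under the same conditions, (Q2) is answered by a necessary and sufficient condition on the lossless trajectories. It holds automatically if the rest state is the only such trajectory, and in that case (C) is the Kalman rank condition at the origin.

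The answer to (Q3) is negative. Theorem~\ref{thm:no} concerns the system
\begin{align}\label{ex}
\begin{aligned}
\dot x_1&=x_2-x_1^3,&\dot x_2&=-2x_1^3-2x_1^2x_2+x_3^2+x_3^3,\\
\dot x_3&=-x_3-x_3^3+u,\qquad&y&=x_1^2+u.
\end{aligned}
\end{align}
It is controllable, observable, globally asymptotically stable and input strictly passive. Nevertheless, no finite-dimensional system with $C^2$ dynamics and the same input-output map has a nonnegative $C^1$ storage function vanishing at its initial state.

\begin{figure}[t]
\centering
\begin{tikzpicture}[blk/.style={draw,rectangle,minimum height=1cm,minimum width=1.9cm,fill=blue!15},arr/.style={->,double,>=stealth}]
\node[blk] (a) {(pH)};
\node[blk,below=1.7cm of a] (b) {(KYP)};
\node[blk,right=4.2cm of b] (c) {(Pa)};
\node[blk,above=1.7cm of c] (d) {(PR)};
\draw[arr,blue] ([xshift=2ex]a.south)--([xshift=2ex]b.north);
\draw[arr] ([xshift=-2ex]b.north)--node[left]{Prop.~\ref{prop:easy}}([xshift=-2ex]a.south);
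\draw[arr,blue] ([yshift=-1.3ex]b.east)--([yshift=-1.3ex]c.west);
\draw[arr] ([yshift=1.3ex]c.west)--node[above]{Thm.~\ref{thm:kyp}}([yshift=1.3ex]b.east);
\draw[arr,blue] ([xshift=-2ex]c.north)--([xshift=-2ex]d.south);
\draw[arr] ([xshift=2ex]d.south)--node[right]{Prop.~\ref{prop:pr}}([xshift=2ex]c.north);
\draw[arr,red] (d.west)--node{$\big/$}node[above=1ex]{Thm.~\ref{thm:no}}(a.east);
\end{tikzpicture}
\caption{Blue implications always hold. Black implications hold under the assumptions of the indicated result. The red implication fails for a minimal polynomial system, even if other $C^2$ realizations are admitted.}
\label{fig}
\end{figure}

Section~\ref{sec:known} collects the elementary implications and reviews earlier work. Sections~\ref{sec:kyp}, \ref{sec:ph} and \ref{sec:pr} treat (Q1), (Q2) and (Q3). Figure~\ref{fig} summarizes the results.

\section{Elementary implications and literature review}\label{sec:known}
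The following proposition is essentially known. Its second part is the kernel condition $\ker Q\subseteq\ker A\cap\ker C$ of \cite[Section~3]{CGH} applied at each state, compare also \cite{WLC,KBRS}.

\begin{proposition}\label{prop:easy}
For every system \eqref{sys} one has \emph{(pH)} $\Rightarrow$ \emph{(KYP)} $\Rightarrow$ \emph{(Pa)} $\Rightarrow$ \emph{(PR)}, and the solutions of \emph{(KYP)} are the storage functions of class $C^1$. A solution $\Hc$ of \emph{(KYP)} is the Hamiltonian of a representation \eqref{pH} if and only if
\begin{align}\label{ker}
\nabla\Hc(x)=0\quad\Longrightarrow\quad f(x)=0.
\end{align}
If moreover $\Hc\in C^{1,1}$, the matrix functions can be chosen locally Lipschitz on $\{\nabla\Hc\neq0\}$.
\end{proposition}
\begin{proof}
Inequality \eqref{kyp} says that $\nabla\Sc^\top(f+gu)\leq u^\top(h+Du)$ for all $x$ and $u$. For $\Sc\in C^1$ this is equivalent to \eqref{diss}, and under \eqref{pH} it follows from $W\geq0$. Taking $x(t_0)=0$ in \eqref{diss} gives (PR). The necessity of \eqref{ker} is clear.

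Conversely, assume \eqref{ker} and put $e=\nabla\Hc(x)$. If $e=0$, then $h(x)=0$ by \eqref{kyp}, and we take $J=R=0$, $P=0$, $G=g$. If $e\neq0$, let
\[
M=\begin{bmatrix}fe^\top/|e|^2&g\\-he^\top/|e|^2&-D\end{bmatrix},\quad
\Pi=\begin{bmatrix}ee^\top/|e|^2&0\\0&I_m\end{bmatrix},\quad
\Theta=M-M^\top(I-\Pi).
\]
Then $\Theta\Pi=M$, and $z^\top\Theta z=(\Pi z)^\top M\Pi z\leq0$ for all $z$ by \eqref{kyp}. Writing $\Theta=\left[\begin{smallmatrix}J&G\\-G^\top&-N\end{smallmatrix}\right]-W$ as the sum of its skew-symmetric and symmetric parts yields \eqref{pH}.
\end{proof}

The earlier results closest to ours are the following.
\begin{itemize}
\item[\rm (i)] For linear systems, Hughes \cite{Hug} removed the minimality assumption from the positive real lemma. For descriptor systems, \cite{CGH} and \cite{CM} construct a pH realization of every real rational positive real function. Linear time-varying systems are studied in \cite{CGHMM}.
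\item[\rm (ii)] The nonlinear KYP lemma in \cite{Moy,HM,BIW} and the structured representations in \cite{WLC,KBRS} take a differentiable storage function as given. James \cite{Jam} avoids this assumption by reading the differential inequality in the viscosity sense, which does not provide a gradient for \eqref{pH}.
\item[\rm (iii)] Rosier and Sontag \cite{RS} showed, for the $L^2$-gain supply rate, that the existence of continuous, Lipschitz and $C^1$ storage functions are different properties. Their examples have right-hand sides of limited smoothness and concern one fixed state space. They also proved that storage functions can be smoothed away from the origin if the gain is increased slightly. In Theorem~\ref{thm:kyp} the supply rate is unchanged and the origin is included.
\item[\rm (iv)] If (R) holds and $g$ has rank $n$ everywhere, then \eqref{kyp} is a Hamilton-Jacobi inequality that is strictly convex and superlinear in the gradient. For such inequalities Fathi and Siconolfi \cite{FS} constructed $C^1$ solutions. Bernard \cite{Ber} constructed $C^{1,1}$ solutions on compact manifolds, by a version of the Lasry-Lions regularization \cite{LL}; see \cite{FFR} for noncompact manifolds. We take from these works the Aubry set and the idea of composing a forward and a backward Lax-Oleinik operator. Their setting requires at least as many inputs as states.
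\item[\rm (v)] With fewer inputs, value functions need not be semiconcave, or even continuous. Cannarsa and Rifford \cite{CR} proved semiconcavity when no minimizing control is singular, and we use their argument locally. Weak KAM theory for control systems is developed in \cite{AL,CaM}. We are not aware of a result there that gives $C^1$ solutions from a controllability assumption on the Aubry set alone.
\end{itemize}

\section{When does (Pa) imply (KYP)?}\label{sec:kyp}
This section is devoted to the following result.

\begin{theorem}\label{thm:kyp}
Let $\Sigma$ be passive and satisfy \emph{(R)} and \emph{(C)}. Then \emph{(KYP)} has a solution of class $C^{1,1}$, for which the matrix in \eqref{kyp} is positive definite at every state that lies on no lossless trajectory. At the remaining states all storage functions are differentiable and have the same gradient.
\end{theorem}

We first confine the possible equality in \eqref{diss} to a closed set $\Ac$. Next, two optimal control problems regularize a storage function near $\Ac$. Finally, the slack that is left outside $\Ac$ pays for a mollification.

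Until the end of Section~\ref{sec:smooth} we assume (Pa) and (R). Put $\Lambda=(D+D^\top)^{-1/2}$. The smooth feedback $u=\Lambda v-\Lambda^2h$ does not affect (C) and leads to
\begin{align}\label{normal}
\dot x=a(x)+b(x)v,\qquad u^\top y=L(x,v):=\tfrac12|v|^2-V(x),
\end{align}
where $a=f-g\Lambda^2h$, $b=g\Lambda$ and $V=\frac12|\Lambda h|^2$. We regard $v$ as the input. With
\[
K(x,p):=\max_v\big(p^\top(a+bv)-L\big)=p^\top a(x)+\tfrac12|b(x)^\top p|^2+V(x),
\]
inequality \eqref{kyp} reads $K(x,\nabla\Sc(x))\leq0$, and the matrix is positive definite exactly where $K(x,\nabla\Sc(x))<0$.

A storage function is called \emph{strict at} $x$ if, for some $\eps>0$, it satisfies \eqref{diss} with integrand $L-\eps$ along all trajectories in some neighborhood of $x$. Following \cite{FS}, we define the \emph{Aubry set} $\Ac$ as the closed set of points at which no storage function is strict. It contains the origin.

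\subsection{A localized optimal control problem}
To avoid growth conditions we use a state-dependent clock. Let $\sigma:\dR^n\to(0,\infty)$ be smooth, and call $\int\sigma(x(t))^{-2}dt$ the \emph{length} of a trajectory. We say that a statement holds \emph{for small $\sigma$} if there is a continuous function $\eta>0$ such that it holds whenever $\sigma$ and its first two derivatives are pointwise bounded by $\eta$. For every $\eta$ such a $\sigma$ exists, as one sees by summing a partition of unity with small positive weights.

Let $\Bc$ be the set of all $\alpha=(\tau,v)\in\dR\times L^2([0,1],\dR^m)$ with $0\leq\tau\leq2$ and $\|v\|\leq1$. For $x\in\dR^n$ and $\alpha\in\Bc$ let $\gamma$ solve
\begin{align}\label{gamma}
\gamma'=\tau^2(\sigma^2a)(\gamma)+\tau(\sigma b)(\gamma)v,\qquad\gamma(1)=x,
\end{align}
and put
\[
Y(x,\alpha)=\gamma(0),\qquad q(x,\alpha)=\tau^2\int_0^1(\sigma^2V)(\gamma(s))\,ds.
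\]
For $\tau>0$, the substitution $dt=\tau^2\sigma^2ds$ turns $\gamma$ into a trajectory of \eqref{normal} with input $v/(\tau\sigma)$. It has length $\tau^2$, input norm $\|v\|$ and supply $\frac12\|v\|^2-q$. Every trajectory on a compact interval with length at most $4$ and input norm at most $1$ arises in this way.

For small $\sigma$ the solution of \eqref{gamma} exists on $[0,1]$. Since the equation is affine in $v$, the maps $Y$ and $q$ are smooth, and they are sequentially continuous when $L^2$ carries its weak topology, see e.g.\ \cite{Tre}. Gronwall's inequality, applied to \eqref{gamma} and its first two variational equations, gives the following.
\begin{itemize}
\item[$(*)$] Let $\eps(\cdot)>0$ be continuous. For small $\sigma$, the quantity $\max_s|\gamma(s)-x|$ as well as $Y-x$, $q$ and their first and second derivatives with respect to $(x,\alpha)$ are bounded by $\eps(x)$ on $\dR^n\times\Bc$.
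\end{itemize}

Given a storage function $\Sc$, we define
\begin{align*}
I(x,\alpha)&=\Sc(Y(x,\alpha))+\tfrac12\|v\|^2-q(x,\alpha),&
\Sc_\ell(x)&=\min_{\|v\|\leq1}I\big(x,(\sqrt\ell,v)\big),\\
\Phi(x,\alpha)&=I(x,\alpha)+\tfrac12(\tau-1)^2,&
\Sc^-(x)&=\min_{\alpha\in\Bc}\Phi(x,\alpha),
\end{align*}
where $0\leq\ell\leq4$. By \eqref{diss} we have $I(x,\alpha)\geq\Sc(x)$, and $\Sc_0=\Sc$. The length is left free in $\Sc^-$ because controllability of a linearization in fixed time is not invariant under a change of clock. By $(*)$ and the continuity of $\Sc$, for small $\sigma$ we have
\begin{align}\label{small}
\max_s|\gamma(s)-x|\leq1,\qquad\big|I(x,\alpha)-\Sc(x)-\tfrac12\|v\|^2\big|\leq\tfrac1{16}\quad\text{on }\dR^n\times\Bc.
\end{align}

\begin{lemma}\label{lem:basic}
Let $\Sc$ be a storage function. For small $\sigma$ the following holds.
\begin{itemize}
\item[\rm (a)] The minima are attained, and $\Sc_\ell(x)$ and $\Sc^-(x)$ are continuous in $(\ell,x)$. All minimizers satisfy $\|v\|\leq\frac12$, and those for $\Sc^-$ satisfy $|\tau-1|\leq\frac12$. If $x_k\to x$, then any sequence of minimizers for $\Sc^-(x_k)$ has a subsequence converging in norm to a minimizer for $\Sc^-(x)$.
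\item[\rm (b)] $\Sc^-$ and $\overline\Sc:=\int_0^1\Sc_\ell\,d\ell$ are storage functions, and $\overline\Sc$ is strict at every $x$ with $\Sc_1(x)>\Sc(x)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The set $\Bc$ is weakly sequentially compact, and $I$ is the sum of $\frac12\|v\|^2$ and a weakly sequentially continuous function. This gives existence and continuity, and it shows that weak limits of minimizers are minimizers. Since the minimal values converge, so do the norms $\|v_k\|$, and the convergence is strong. The bounds follow from \eqref{small} by comparison with $v=0$ and $\tau=1$.

(b) Removing an initial piece from a trajectory does not increase $I$, by \eqref{diss}. Hence $\Sc_\ell$ is nondecreasing in $\ell$. Consider a trajectory from $x$ to $x'$ with length $\delta\leq1$, input norm at most $\frac12$ and supply $w$. Appending it to a minimizer gives
\begin{align}\label{shift}
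\Sc_\ell(x')\leq\Sc_{\ell+\delta}(x')\leq\Sc_\ell(x)+w,\qquad0\leq\ell\leq3.
\end{align}
Every trajectory on a compact interval splits into finitely many such pieces. Therefore these $\Sc_\ell$ satisfy \eqref{diss}, and so do $\overline\Sc$ and $\Sc^-=\min_{|\tau-1|\leq1/2}(\Sc_{\tau^2}+\frac12(\tau-1)^2)$. Both functions majorize $\Sc$ and vanish at the origin. Integrating the second inequality in \eqref{shift} over $\ell\in[0,1]$ yields
\[
\overline\Sc(x')-\overline\Sc(x)\leq w-\delta\big(\Sc_1(x')-\Sc_\delta(x')\big),
\]
and the last claim follows by continuity.
\end{proof}

Reversing time replaces $(a,b,\Sc)$ by $(-a,-b,-\Sc)$. This leads to the function
\[
\Sc^+(x)=\max\big\{\Sc(\text{end point})-\text{supply}-\tfrac12(\tau-1)^2\big\},
\]
where the trajectories now start in $x$, and to forward versions of $\Sc_\ell$ and $\overline\Sc$. All of them are at most $\Sc$. They are also nonnegative, because for small $\sigma$ the trajectory with $u=0$, whose supply is zero, is admissible. So $\Sc^+$ and the forward version of $\overline\Sc$ are storage functions, and each statement on $\Sc^-$ has a counterpart for $\Sc^+$, with convexity and concavity exchanged.

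\subsection{Lossless trajectories}
We call a storage function \emph{tight} if it is strict at every point outside $\Ac$ and if every trajectory along which it satisfies \eqref{diss} with equality is lossless.

\begin{lemma}\label{lem:aubry}
The following holds.
\begin{itemize}
\item[\rm (a)] For every storage function $\Sc$ and small $\sigma$ we have $\Sc^-=\Sc_1=\Sc$ on $\Ac$.
\item[\rm (b)] A tight storage function exists. A storage function that is strict outside $\Ac$ and agrees on $\Ac$ with a tight one is tight.
\item[\rm (c)] $\Ac$ is the set of states on lossless trajectories, and every lossless trajectory on a compact interval extends to a complete lossless trajectory.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) follows from $\Sc\leq\Sc^-\leq\Sc_1$, Lemma~\ref{lem:basic}(b) and the definition of $\Ac$.

(b) Choose a sequence $(\Sc^{(k)})$ of storage functions that is dense among all storage functions for locally uniform convergence, and such that at each point outside $\Ac$ one of them is strict. Take $c_k>0$ with $\sum c_k=1$ and $\sum c_k\max_{|x|\leq k}\Sc^{(k)}(x)<\infty$. Then $\sum c_k\Sc^{(k)}$ is tight. For the second claim, note that a storage function which is strict outside $\Ac$ can give equality only along trajectories in $\Ac$.

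(c) Lossless trajectories lie in $\Ac$ by definition. Fix a tight $\Sc$ and a small $\sigma$, and let $x\in\Ac$. By (a), a minimizer for $\Sc_1(x)$ is a lossless trajectory of length one that ends in $x$. By time reversal, another one starts in $x$. Their other end points lie in $\Ac$, so we can continue indefinitely in both directions. A trajectory of infinite length and finite duration is unbounded. Hence the resulting trajectory is complete.
\end{proof}

\begin{lemma}\label{lem:diff}
Assume \emph{(C)}, let $\Sc$ be a storage function and let $\sigma$ be small.
\begin{itemize}
\item[\rm (a)] $\Sc$ is differentiable at each $z\in\Ac$, and $\nabla\Sc(z)$ does not depend on $\Sc$.
\item[\rm (b)] If a minimizer for $\Sc^-(x)$ starts in $\Ac$, then it is smooth and lossless. In particular, $x\in\Ac$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Take a lossless trajectory on $[-t,t]$ with $x(0)=z$. By Lemma~\ref{lem:aubry}(c), (C) and the implicit function theorem, each $z'$ near $z$ is reached from $x(-t)$ in time $t$ by an input that depends smoothly on $z'$ and is the given one for $z'=z$. Let $w_1(z')$ be its supply. In the same way $z'$ is steered to $x(t)$ with a smooth supply $w_2(z')$. Then
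\[
\Sc(x(t))-w_2(z')\leq\Sc(z')\leq\Sc(x(-t))+w_1(z'),
\]
with equality on both sides at $z'=z$. Thus $\nabla\Sc(z)$ exists and equals $\nabla w_1(z)$.

(b) Let $(\tau,v)$ be the minimizer and $z=\gamma(0)\in\Ac$. By (a) and Lemma~\ref{lem:basic}(a), the derivative of $I$ with respect to $v$ exists there and vanishes. Let $p$ solve the adjoint equation
\[
p'=-\partial_x\big(\tau^2\sigma^2a+\tau\sigma bv\big)^\top p-\tau^2\nabla(\sigma^2V),\qquad p(0)=\nabla\Sc(z),
\]
along $\gamma$. Integration by parts shows that this derivative is $v-\tau\sigma b^\top p$. Hence $v=\tau\sigma b^\top p$, and $(\gamma,p)$ is the integral curve of the Hamiltonian vector field of $\tau^2\sigma^2K$ that starts in $(z,\nabla\Sc(z))$. In particular, it is smooth.

Now follow a complete lossless trajectory from $z$. An initial piece with length at most $4$ and input norm at most $1$ has $I$ equal to the value of $\Sc$ at its end point. By \eqref{small}, its input norm is then less than $\frac12$ and its diameter is at most $2$. By continuity and completeness, the trajectory therefore attains the length $\tau^2$, with input norm less than $\frac12$. This piece is a minimizer for $\Sc_{\tau^2}$ at its own end point, so the previous paragraph applies to it. It is the projection of the same integral curve, and so it coincides with $\gamma$.
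\end{proof}

\subsection{Regularization near the Aubry set}
\begin{lemma}\label{lem:reg}
Assume \emph{(C)} and let $\Sc$ be tight. For small $\sigma$, the function $\Sc^-$ is tight and semiconcave near each point of $\Ac$. If $\Sc$ is semiconvex near each point of $\Ac$, then for small $\sigma$ so is $\Sc^-$.
\end{lemma}
\begin{proof}
\underline{\em Step 1:} We show that $\Sc^-$ is tight. Let $U$ be a compact ball disjoint from $\Ac$. By Lemmas~\ref{lem:basic}(a) and~\ref{lem:diff}(b), the starting points of the minimizers for $\Sc^-(x)$, $x\in U$, form a compact set disjoint from $\Ac$. Their initial pieces of length $\delta$ have diameter $O(\sqrt\delta)$, uniformly. Since $\Sc$ is strict outside $\Ac$, there are $\eps,\delta_0>0$ such that removing such a piece lowers $I$ by at least $\eps\delta$ whenever $\delta\leq\delta_0$.

Consider a trajectory in $U$ from $x$ to $x'$ with length $\delta\leq\delta_0$, input norm at most $\frac12$ and supply $w$. Append it to a minimizer for $\Sc^-(x)$ and remove the initial piece of length $\delta$. The value of $\tau$ is unchanged, so
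\[
\Sc^-(x')\leq\Sc^-(x)+w-\eps\delta.
\]
On $U$, length and duration are comparable. Hence $\Sc^-$ is strict outside $\Ac$, and it is tight by Lemma~\ref{lem:aubry}(a),(b).

\underline{\em Step 2:} We prove semiconcavity near $\bar x\in\Ac$. Let $\bar\alpha$ be a minimizer for $\Sc^-(\bar x)$. Since $\Sc^-(\bar x)=\Sc(\bar x)$ and $\Sc$ is tight, its trajectory is lossless. It is smooth by Lemma~\ref{lem:diff}(b), and its linearization in the original time is controllable by Lemma~\ref{lem:aubry}(c) and (C). As smooth inputs are dense in $L^2$, it belongs to a smooth $n$-parameter family of smooth trajectories ending in $\bar x$ whose starting point is a local diffeomorphism of the parameter. Written in the form \eqref{gamma}, they give a smooth family of elements $\alpha$. Therefore $\partial_\alpha Y(\bar x,\bar\alpha)$ is surjective.

Choose an $n$-dimensional subspace on which this derivative is invertible. By the implicit function theorem there is a smooth map $\beta(x',x,\alpha)$ into this subspace, defined near $(\bar x,\bar x,\bar\alpha)$, with
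\[
Y(x',\alpha+\beta(x',x,\alpha))=Y(x,\alpha),\qquad\beta(x,x,\alpha)=0.
\]
Since $\bar\alpha$ is an interior point of $\Bc$, the function $x'\mapsto\Phi(x',\alpha+\beta(x',x,\alpha))$ majorizes $\Sc^-$. It involves $\Sc$ only through the constant $\Sc(Y(x,\alpha))$. Hence it is smooth, and its Hessian is bounded uniformly for $(x',x,\alpha)$ near $(\bar x,\bar x,\bar\alpha)$. It touches $\Sc^-$ at $x$ if $\alpha$ is a minimizer for $\Sc^-(x)$.

By Lemma~\ref{lem:basic}(a), the minimizers $\bar\alpha$ form a compact set, and finitely many of these neighborhoods contain all minimizers for all $x$ near $\bar x$. So at each such $x$ the continuous function $\Sc^-$ is touched from above by a smooth function, with a common bound on the Hessians. This implies semiconcavity near $\bar x$.

\underline{\em Step 3:} Suppose that $\Sc$ is semiconvex near each point of $\Ac$. Cover $\Ac$ by a locally finite family of open balls $U_j$ such that, on the ball of twice the radius, $\Sc$ is $C_j$-Lipschitz and $\Sc+\frac12C_j|\cdot|^2$ is convex. Choose $\eps_j>0$ less than the radius of $U_j$ with $C_j\eps_j+2C_j\eps_j^2+\eps_j\leq1$. For small $\sigma$, the bounds in $(*)$ hold with $\eps_j$ on $U_j\times\Bc$ for all $j$.

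Let $z=(x,\alpha)$ and $z'=(x',\alpha')$ lie in the convex set $U_j\times\Bc$. There is a vector $p$, depending only on $z$, with $|p|\leq C_j$ and
\[
\Sc(Y(z'))\geq\Sc(Y(z))+p^\top(Y(z')-Y(z))-\tfrac12C_j|Y(z')-Y(z)|^2.
\]
We insert the Taylor expansions of $Y$ and $q$ and the bound $|Y(z')-Y(z)|\leq|x'-x|+\eps_j\|z'-z\|$. For some linear functional $\lambda_z$ this gives
\[
(\Sc\circ Y-q)(z')\geq(\Sc\circ Y-q)(z)+\lambda_z(z'-z)-C_j|x'-x|^2-\tfrac12\|z'-z\|^2.
\]
The remaining part $\frac12\|v\|^2+\frac12(\tau-1)^2$ of $\Phi$ exceeds its linearization at $z$ by $\frac12\|\alpha'-\alpha\|^2$. Hence $\Phi+(C_j+1)|x|^2$ has a supporting affine function at every point of $U_j\times\Bc$, so it is convex. Its minimum over $\alpha\in\Bc$, which is $\Sc^-+(C_j+1)|x|^2$, is then convex on $U_j$.
\end{proof}

\subsection{Smoothing away from the Aubry set}\label{sec:smooth}
\begin{proof}[Proof of Theorem~\ref{thm:kyp}]
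The last assertion is contained in Lemmas~\ref{lem:aubry}(c) and~\ref{lem:diff}(a). Let $\Sc$ be tight. By the time-reversed Lemma~\ref{lem:reg}, $\Sc^+$ is tight and semiconvex near each point of $\Ac$. We apply Lemma~\ref{lem:reg} to $\Sc^+$ with a new clock and obtain a tight storage function
\[
\Uc:=(\Sc^+)^-
\]
that is both semiconvex and semiconcave near each point of $\Ac$. Hence $\Uc$ is of class $C^{1,1}$ on an open set $\Omega\supseteq\Ac$, see \cite[Corollary~3.3.8]{CS}. The function $\eps_0(x):=-K(x,\nabla\Uc(x))$ is continuous and nonnegative on $\Omega$, and positive on $\Omega\setminus\Ac$.

Choose smooth functions $\chi_j\geq0$, $j\geq0$, with locally finite supports $\Gamma_j$ and $\sum\chi_j^2=1$, such that $\Gamma_0\subseteq\Omega$, and such that for $j\geq1$ the set $\Gamma_j$ is compact and disjoint from $\Ac$. For $j\geq1$ there is $\eps_j>0$ such that, for every constant $v$,
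\begin{align}\label{distr}
(a+bv)^\top\nabla\Uc\leq L(\cdot,v)-2\eps_j
\end{align}
holds in the sense of distributions on a fixed neighborhood of $\Gamma_j$. This follows from strictness by taking difference quotients along the flow of $a+bv$.

Let $\kappa_r\geq0$ be a standard mollifier. For a smooth vector field $X$, the Friedrichs commutator $X^\top\nabla(\Uc*\kappa_r)-(X^\top\nabla\Uc)*\kappa_r$ has at $x$ the value
\[
\int\big(\Uc(z)-\Uc(x)\big)\Big((X(x)-X(z))^\top\nabla\kappa_r(x-z)+\operatorname{div}X(z)\,\kappa_r(x-z)\Big)dz.
\]
The second factor is bounded in $L^1$ and $\Uc$ is continuous, so the commutator tends to zero locally uniformly as $r\to0$. It is linear in $X$. Thus \eqref{distr} holds on $\Gamma_j$ for $\Uc*\kappa_r$ up to an error $o(1)(1+|v|)$, uniformly in $v$. To absorb this error we put $\Uc_j=(1-\delta_j)\,\Uc*\kappa_{r_j}$. For every sufficiently small $\delta_j>0$ we can choose $r_j$ such that on $\Gamma_j$
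\[
(a+bv)^\top\nabla\Uc_j\leq L-\eps_j-\tfrac14\delta_j|v|^2\quad\text{for all }v,\qquad|\Uc_j-\Uc|\leq c_j\delta_j.
\]
Here and below, $c_j$ and $c_j'$ do not depend on $\delta_j$. Define
\[
\Hc=\chi_0^2\,\Uc+\sum_{j\geq1}\chi_j^2\,\Uc_j.
\]
Then $\Hc\in C^{1,1}$, $\Hc\geq0$ and $\Hc(0)=\Uc(0)=0$. Using $\sum_{j\geq0}\nabla(\chi_j^2)=0$ we find
\begin{align*}
(a+bv)^\top\nabla\Hc-L&\leq-\eps+\sum_{j\geq1}\Big(2\chi_j(\Uc_j-\Uc)(a+bv)^\top\nabla\chi_j-\tfrac14\delta_j\chi_j^2|v|^2\Big)\\
&\leq-\eps+\sum_{j\geq1}c_j'\delta_j\mathbf 1_{\Gamma_j},\qquad\text{where }\eps:=\sum_{j\geq0}\chi_j^2\eps_j.
\end{align*}
The second inequality is obtained by maximizing each summand over $v$. The function $\eps$ is continuous, nonnegative, and positive outside $\Ac$. We choose $\delta_j$ with $c_j'\delta_j\leq2^{-j-1}\min_{\Gamma_j}\eps$. Then $K(x,\nabla\Hc(x))\leq-\eps(x)/2$ for all $x$, which completes the proof.
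\end{proof}

\subsection{Sharpness}
The first example shows that $C^{1,1}$ cannot be replaced by $C^2$. It adapts the pendulum example of weak KAM theory, compare \cite{Ber}.

\begin{example}\label{ex:c2}
Let $n=m=2$ and $g=D=I_2$, so that (R) holds and all linearizations are controllable. With $c=h-2f$, inequality \eqref{kyp} becomes
\[
|\nabla\Sc-c|^2\leq|c|^2-|h|^2.
\]
We use polar coordinates $(r,\vartheta)$. Let $s$ be $2\pi$-periodic with $s'=2-\pi|\sin\vartheta|$, and let $\chi(r)$ be smooth, supported in $(\frac12,2)$ and equal to one near $r=1$. Put
\[
c=\mu x+2\chi\nabla\vartheta,\qquad\omega=(\chi')^2\max s^2+\pi^2\chi^2r^{-2}\sin^2\vartheta.
\]
For large $\mu$ we have $|c|^2>\omega$ on the support of $\chi$. We set $h=(1-\omega/|c|^2)^{1/2}c$ there, $h=c$ elsewhere, and $f=(h-c)/2$. These functions are smooth, and $|c|^2-|h|^2=\omega$. For large $\mu$ the function $\frac12\mu r^2+\chi(r)s(\vartheta)$ solves (KYP). On the unit circle every solution satisfies $\partial_\vartheta\Sc\geq2-\pi|\sin\vartheta|$. Both sides have mean zero, so they are equal, and $\Sc\notin C^2$.
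\end{example}

The second example shows that (R) is needed, even if the system is polynomial and feedback equivalent to a double integrator. That (C) is needed will follow from Theorem~\ref{thm:no}.

\begin{example}\label{ex:d0}
Define the polynomials
\begin{gather*}
\psi(s)=\tfrac14(1-s)^2(2+s),\qquad r=(1-x_1)x_2^2,\qquad r_0=(1-x_1)x_1^2,\\
p(x_1)=x_1\big(2(1-r_0^2)^2-\psi(r_0)\big),\\
\beta=x_2\big(p(x_1)+x_1\psi(r)\big)+(1-r^2)^2(x_1^2+x_2^2).
\end{gather*}
Since $\beta$ vanishes on the line $x_1+x_2=0$, and to second order at the origin,
\[
\dot x_1=x_2,\qquad\dot x_2=u-x_2-\frac{\beta}{x_1+x_2},\qquad y=x_1+x_2
\]
is a polynomial system of the form \eqref{sys} with $D=0$. All its linearizations are controllable, and $\frac{d}{dt}\frac12y^2=uy-\beta$.

Let $U(0)=0$ and $U'(x_1)=p(x_1)+x_1\mathbf1_{\{x_1>1\}}$. From $\psi(s)+\psi(-s)=1$ we get $|\psi(r)-\mathbf1_{\{x_1>1\}}|=\psi(|r|)\leq\frac12(1-r^2)^2$. Therefore
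\[
\beta-U'(x_1)x_2=x_1x_2\big(\psi(r)-\mathbf1_{\{x_1>1\}}\big)+(1-r^2)^2(x_1^2+x_2^2)\geq0,
\]
with equality if $|r|=1$. For $x_2=-x_1$ this gives $x_1U'(x_1)\geq0$, so $U\geq0$. Thus $\frac12y^2+U(x_1)$ is a storage function.

By \eqref{kyp}, a $C^1$ storage function would have the form $\frac12y^2+\tilde U(x_1)$ with $\tilde U'(x_1)x_2\leq\beta$. The choices $x_2=\pm|1-x_1|^{-1/2}$ force $\tilde U'=U'$ for $x_1\neq1$. As $U'$ jumps at $x_1=1$, (KYP) fails.
\end{example}

\section{When does (Pa) imply (pH)?}\label{sec:ph}
Condition \eqref{ker} refers to one solution of (KYP), and it may hold for some solutions and fail for others. The solution from Theorem~\ref{thm:kyp} has the smallest possible set of critical points, which gives a criterion that does not depend on this choice.

\begin{corollary}\label{cor:ph}
Let $\Sigma$ be passive and satisfy \emph{(R)} and \emph{(C)}, and let $\Sc$ be any storage function. Then \emph{(pH)} holds if and only if $f(x)=0$ at every state $x$ on a lossless trajectory with $\nabla\Sc(x)=0$. In this case one can choose $\Hc\in C^{1,1}$, and matrix functions that are locally Lipschitz outside the set of these equilibria.
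\end{corollary}
\begin{proof}
A Hamiltonian is a storage function, so its gradient equals $\nabla\Sc$ on $\Ac$. Hence the condition is necessary by \eqref{ker}. Conversely, let $\Hc$ be the solution from Theorem~\ref{thm:kyp}. Outside $\Ac$ the matrix in \eqref{kyp} is positive definite, so $\nabla\Hc\neq0$ there. On $\Ac$ we have $\nabla\Hc=\nabla\Sc$. Now apply Proposition~\ref{prop:easy}.
\end{proof}

\begin{corollary}\label{cor:strict}
Let \emph{(R)} hold. Suppose that $\Sigma$ has a storage function for which $x=0$, $u=0$ is the only complete trajectory with equality in \eqref{diss}. If the pair $(\partial_xf(0),g(0))$ is controllable, then \emph{(pH)} holds with a positive definite Hamiltonian of class $C^{1,1}$ and matrix functions that are locally Lipschitz on $\dR^n\setminus\{0\}$.
\end{corollary}
\begin{proof}
Here (C) holds, and $\Ac=\{0\}$ by Lemma~\ref{lem:aubry}(c). The Hamiltonian in the preceding proof has no critical point, and hence no zero, other than the origin.
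\end{proof}

\section{When does (PR) imply (pH)?}\label{sec:pr}
We now start from the input-output property (PR), with no storage function given. If all linearizations are controllable, the classical positive real lemma carries over under (R).

\begin{proposition}\label{prop:pr}
Let \emph{(R)} hold, let every state be reachable from the origin, and let the linearization along every trajectory on a compact interval be controllable on that interval. Then \emph{(PR)}, \emph{(Pa)} and \emph{(KYP)} are equivalent. If they hold, \emph{(KYP)} has a $C^{1,1}$ solution, and \emph{(pH)} is characterized by Corollary~\ref{cor:ph}.
\end{proposition}
\begin{proof}
By Theorem~\ref{thm:kyp} it suffices to derive (Pa) from (PR). Let $\Sc_a(x)\geq0$ be the available storage \cite{Wil}, the supremum of the negative supply over all trajectories that start in $x$. It is lower semicontinuous. By (PR), $\Sc_a(x)$ is at most the supply of any trajectory from $0$ to $x$. Hence $\Sc_a(0)=0$, and $\Sc_a$ is locally bounded because the linearizations are controllable. It satisfies \eqref{diss}, but it may be discontinuous.

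Let $U_x$ be the closed unit ball around $x$ and $\mu(x)=\sup_{U_x}\Sc_a$. In the notation of \eqref{normal}, for small $\sigma$ every trajectory in $U_x$ of length at most $2$ has $\int V\,dt\leq1$, and it has $\frac12\|v\|^2>\mu(x)+3$ if it joins the boundary of $U_x$ to $x$. Define
\[
\Sc(x)=\inf\Big\{\Sc_a(\text{starting point})+\text{supply}+\frac{(\ell-1)^2}{\ell(2-\ell)}\Big\}
\]
over all trajectories that end in $x$ and have a length $\ell\in(0,2)$. Then $\Sc\geq\Sc_a$, and the choice $v=0$, $\ell=1$ gives $\Sc(x)\leq\mu(x)+1$ and $\Sc(0)=0$. Appending a trajectory and removing an initial piece of the same length shows that $\Sc$ satisfies \eqref{diss}.

A competitor with value at most $\mu(x)+2$ stays in $U_x$. Otherwise its last piece in $U_x$ would have supply greater than $\mu(x)+2$, while the other contributions are nonnegative in total by \eqref{diss}. Such competitors thus have $\frac12\|v\|^2\leq\mu(x)+3$ and lengths in a compact subset of $(0,2)$, locally uniformly in $x$. Writing them in the form \eqref{gamma} and passing to weak limits shows that $\Sc$ is lower semicontinuous. Finally, by controllability of its linearization, every competitor can be deformed to end in any nearby point, with the same starting point and with small changes of supply and length. So $\Sc$ is upper semicontinuous as well.
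\end{proof}

\begin{remark}
The $L^2$-gain problem is a special case. Let $c$ be a smooth output map with $c(0)=0$ and let $\gamma_0>0$. Add an input $u_2$ that does not act on the state, and use the outputs $\gamma_0^2u$ and $u_2+2c(x)$. Then (R) holds, and the supply rate is $\gamma_0^2|u|^2-|c|^2+|u_2+c|^2$. Under the two controllability assumptions of Proposition~\ref{prop:pr}, the gain of $u\mapsto c(x)$ from $x(0)=0$ is therefore at most $\gamma_0$ if and only if
\[
\nabla\Sc^\top f+\tfrac14\gamma_0^{-2}|g^\top\nabla\Sc|^2+|c|^2\leq0
\]
has a $C^{1,1}$ solution with $\Sc\geq0=\Sc(0)$. The gain does not have to be increased.
\end{remark}

It remains to ask whether controllability and observability of the nonlinear system itself suffice, at least if one may change the state space. A system $\dot\zeta=F(\zeta,u)$ on an open subset of $\dR^k$, together with an output map and an initial state $\zeta_0$, is called a \emph{realization} of \eqref{ex} if for every piecewise continuous input it has a solution on $[0,\infty)$ with the same output as \eqref{ex} has from $x(0)=0$. A storage function of the realization is a continuous nonnegative function that vanishes at $\zeta_0$ and satisfies \eqref{diss}. The Hamiltonian of a pH realization is such a function of class $C^1$.

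\begin{theorem}\label{thm:no}
The system \eqref{ex} has the following properties.
\begin{itemize}
\item[\rm (a)] It satisfies \emph{(R)}. The function $\Sc(x)=\frac14(x_1^4+x_2^2)^{1/2}+\frac12x_3^2$ is a storage function with $\dot\Sc\leq uy-\frac1{10}u^2$. The origin is globally asymptotically stable for $u=0$, and it is the only lossless trajectory.
\item[\rm (b)] Every state can be steered to every other state, and any two states are distinguished by the output for some constant input.
\item[\rm (c)] No realization with $F\in C^2$ has a storage function of class $C^1$, and no realization with $F\in C^1$ has one of class $C^{1,1}$. In particular, there is no pH realization of finite order with $C^2$ dynamics.
\end{itemize}
\end{theorem}
\begin{proof}
\underline{\em Step 1:} We prove (a). Put $\varphi(s)=s^2+s^3$ and $\rho=(x_1^4+x_2^2)^{1/2}$. Then $\frac{d}{dt}\rho^2=-4x_1^2\rho^2+2x_2\varphi(x_3)$. Since $\rho$ is locally Lipschitz in $x$, it follows that
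\begin{align}\label{rho}
|\dot\rho+2x_1^2\rho|\leq|\varphi(x_3)|\quad\text{almost everywhere}.
\end{align}
With $\rho\geq x_1^2$ and $|\varphi(s)|\leq\frac32s^2+\frac12s^4$ we obtain
\begin{align}\label{Sdot}
\dot\Sc\leq-\tfrac12x_1^4-\tfrac58x_3^2+x_3u\leq-\tfrac12x_1^4+\tfrac25u^2\leq uy-\tfrac1{10}u^2.
\end{align}
As $\Sc$ is proper, solutions exist for all positive times. Equality in \eqref{diss} forces $u=0$, then $x_1=x_3=0$, and then $x_2=0$. Global asymptotic stability follows from LaSalle's invariance principle.

\underline{\em Step 2:} We prove (b). The first two equations say that $\ddot x_1$ equals $w:=\varphi(x_3)$ plus a polynomial in $x_1$ and $\dot x_1$. Hence any two values of $(x_1,x_2)$ are joined by some continuous $w$ on $[0,1]$. We write $w=\varphi(\xi)$ with $\xi$ bounded and measurable, approximate $\xi$ boundedly in $L^1$ by smooth functions $x_3$ with prescribed end values, and read off $u$ from the third equation. This shows that the reachable set of every state is dense. The Lie algebra generated by $f$ and $g=\partial_3$ contains $\operatorname{ad}_g^3f=6\partial_2-6\partial_3$ and $[\partial_2,f]=\partial_1-2x_1^2\partial_2$, so it has full rank everywhere. By Krener's theorem \cite{Kre}, the set of states that can be steered to a given state then has an interior point. It therefore meets every reachable set.

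Let two solutions $x$ and $\tilde x$ have the same output for every constant input $u$. They are analytic in $t$, so $\tilde x_1=\kappa x_1$ with a sign $\kappa$ that may depend on $u$. The equations give $\tilde x_2=\kappa x_2$ and $\varphi(\tilde x_3)=\kappa\varphi(x_3)$. One sign occurs for infinitely many $u$. The $j$th time derivative of $\varphi(x_3)$ at $t=0$ is a polynomial in $u$ in which $u^j$ has the coefficient $\varphi^{(j)}(x_3(0))$. The case $j=3$ gives $\kappa=1$, and $j=2$ gives $\tilde x_3(0)=x_3(0)$. Thus $\tilde x(0)=x(0)$.

\underline{\em Step 3:} We bound from below the energy that can be extracted. Let $\Sc(x(1))\leq\frac14$ and apply the feedback $u=-\frac12x_1^2$ for $t\geq1$, so that $uy=-\frac14x_1^4$. By \eqref{Sdot} we have $\dot\Sc\leq-\frac25x_1^4$. Hence $|x_1|,|x_3|\leq1$ for all $t\geq1$, and $x(t)\to0$ by the invariance principle. In this region $|\varphi(x_3)|\leq2x_3^2$. Using \eqref{rho}, $2x_1^2\rho\leq2x_1^4+x_2^2$ and $6|x_1^3x_2|\leq x_2^2+9x_1^4$, we find
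\begin{align*}
\dot\rho&\geq-2x_1^4-x_2^2-2x_3^2,\\
\tfrac{d}{dt}(2x_1x_2)&=2x_2^2-4x_1^4-6x_1^3x_2+2x_1\varphi(x_3)\geq x_2^2-13x_1^4-4x_3^2,\\
\tfrac{d}{dt}(-6x_3^2)&\geq6x_3^2-6u^2=6x_3^2-\tfrac32x_1^4.
\end{align*}
So $Z:=\rho+2x_1x_2-6x_3^2$ satisfies $\dot Z\geq-17x_1^4=68\,uy$, and therefore
\begin{align}\label{extract}
-\int_1^\infty uy\,dt\geq\tfrac1{68}Z(x(1)).
\end{align}

\underline{\em Step 4:} We prove (c). Consider a realization of order $k$ with $F\in C^1$ and a storage function $\Hc$. For a continuous function $u_1$ on $[0,1]$, let $\zeta^\eps$ and $x^\eps$ be the responses to the input $\eps u_1$, and let $\dot\xi=-\xi+u_1$, $\xi(0)=0$. The map
\[
u_1\mapsto\big(\partial_\eps\zeta^\eps(1)|_{\eps=0},\ \xi(1)\big)\in\dR^{k+1}
\]
is linear on an infinite-dimensional space. We fix $u_1\neq0$ in its kernel. Then $\nu:=\int_0^1\xi^2dt>0$. On $[0,1]$ we have $x_3^\eps=\eps\xi+O(\eps^3)$ and $x_1^\eps,x_2^\eps=O(\eps^2)$. Consequently,
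\[
x_2^\eps(1)=\nu\eps^2+O(\eps^3),\qquad x_3^\eps(1)=O(\eps^3),\qquad Z(x^\eps(1))=\nu\eps^2+O(\eps^3).
\]
For $t\geq1$ we continue with the input generated by the feedback of Step~3. The realization has the same supply as \eqref{ex}, and $\Hc\geq0$. So \eqref{diss} and \eqref{extract} yield
\begin{align}\label{lower}
\Hc(\zeta^\eps(1))\geq\tfrac1{68}\nu\eps^2+O(\eps^3).
\end{align}
On the other hand, $\Hc(\zeta^0(1))=0$ by \eqref{diss}, so $\zeta^0(1)$ is a minimum of $\Hc$. If $F\in C^2$, then $\zeta^\eps(1)-\zeta^0(1)=O(\eps^2)$ by the choice of $u_1$, and $\Hc\in C^1$ gives $\Hc(\zeta^\eps(1))=o(\eps^2)$. If $F\in C^1$, then $\zeta^\eps(1)-\zeta^0(1)=o(\eps)$, and $\Hc\in C^{1,1}$ gives the same estimate. Both contradict \eqref{lower}.
\end{proof}

The system \eqref{ex} satisfies all assumptions of Corollary~\ref{cor:strict} except the rank condition at the origin. Hence this condition, and more generally (C), cannot be replaced by minimality of the nonlinear system.

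\section{Conclusion}
For smooth input-affine systems satisfying (R), we showed that a continuous storage function can be replaced by one of class $C^{1,1}$ if the linearization is controllable along the lossless trajectories. Under these conditions the nonlinear KYP lemma needs no differentiability assumption, and (pH) is decided by a kernel condition on the same trajectories. Without the controllability condition, even a minimal and input strictly passive polynomial system may have no pH realization of finite order with $C^2$ dynamics.

Several questions remain open. Example~\ref{ex:d0} uses arbitrarily large states, so a version of Theorem~\ref{thm:kyp} on compact sets may hold without (R). We have not studied when the matrix functions in Corollary~\ref{cor:ph} can be chosen continuous at the equilibria. Finally, nonlinear descriptor systems are not covered here; for them the system space used in \cite{CGH} would have to be replaced by a constraint manifold.

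\begin{thebibliography}{99}
\small
\bibitem{AL} A.~Agrachev and P.~W.~Y. Lee. Continuity of optimal control costs and its application to weak KAM theory. \emph{Calc. Var. Partial Differential Equations}, 39:213--232, 2010.
\bibitem{Ber} P.~Bernard. Existence of $C^{1,1}$ critical sub-solutions of the Hamilton-Jacobi equation on compact manifolds. \emph{Ann. Sci. \'Ecole Norm. Sup.}, 40:445--452, 2007.
\bibitem{BIW} C.~I. Byrnes, A.~Isidori, and J.~C. Willems. Passivity, feedback equivalence, and the global stabilization of minimum phase nonlinear systems. \emph{IEEE Trans. Automat. Control}, 36:1228--1240, 1991.
\bibitem{CaM} P.~Cannarsa and C.~Mendico. Aubry set for sub-Riemannian control systems. Preprint, 2022.
\bibitem{CR} P.~Cannarsa and L.~Rifford. Semiconcavity results for optimal control problems admitting no singular minimizing controls. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 25:773--802, 2008.
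\bibitem{CS} P.~Cannarsa and C.~Sinestrari. \emph{Semiconcave Functions, Hamilton-Jacobi Equations, and Optimal Control}. Birkh\"auser, 2004.
\bibitem{CGH} K.~Cherifi, H.~Gernandt, and D.~Hinsen. The difference between port-Hamiltonian, passive and positive real descriptor systems. \emph{Math. Control Signals Systems}, 36, 2024. arXiv:2204.04990.
\bibitem{CGHMM} K.~Cherifi, H.~Gernandt, D.~Hinsen, V.~Mehrmann, and R.~Morandin. Relationship between dissipativity concepts for linear time-varying port-Hamiltonian systems. arXiv:2412.16396, 2024.
\bibitem{CM} D.~Chu and V.~Mehrmann. Port-Hamiltonian realizations of positive real descriptor systems. arXiv:2408.14115, 2024.
\bibitem{FFR} A.~Fathi, A.~Figalli, and L.~Rifford. On the Hausdorff dimension of the Mather quotient. \emph{Comm. Pure Appl. Math.}, 62:445--500, 2009.
\bibitem{FS} A.~Fathi and A.~Siconolfi. Existence of $C^1$ critical subsolutions of the Hamilton-Jacobi equation. \emph{Invent. Math.}, 155:363--388, 2004.
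\bibitem{HM} D.~Hill and P.~Moylan. The stability of nonlinear dissipative systems. \emph{IEEE Trans. Automat. Control}, 21:708--711, 1976.
\bibitem{Hug} T.~H. Hughes. A theory of passive linear systems with no assumptions. \emph{Automatica}, 86:87--97, 2017.
\bibitem{Jam} M.~R. James. A partial differential inequality for dissipative nonlinear systems. \emph{Systems Control Lett.}, 21:315--320, 1993.
\bibitem{KBRS} A.~Karsai, T.~Breiten, J.~Ramme, and P.~Schulze. Passivity encoding representations of nonlinear systems. arXiv:2409.06256, 2024.
\bibitem{Kre} A.~J. Krener. A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. \emph{SIAM J. Control}, 12:43--52, 1974.
\bibitem{LL} J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. \emph{Israel J. Math.}, 55:257--266, 1986.
\bibitem{Moy} P.~Moylan. Implications of passivity in a class of nonlinear systems. \emph{IEEE Trans. Automat. Control}, 19:373--381, 1974.
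\bibitem{RS} L.~Rosier and E.~D. Sontag. Remarks regarding the gap between continuous, Lipschitz, and differentiable storage functions for dissipation inequalities appearing in $H_\infty$ control. \emph{Systems Control Lett.}, 41:237--249, 2000.
\bibitem{vdS} A.~van der Schaft. \emph{$L_2$-Gain and Passivity Techniques in Nonlinear Control}. Springer, third edition, 2017.
\bibitem{Tre} E.~Tr\'elat. Some properties of the value function and its level sets for affine control systems with quadratic cost. \emph{J. Dynam. Control Systems}, 6:511--541, 2000.
\bibitem{WLC} Y.~Wang, C.~Li, and D.~Cheng. Generalized Hamiltonian realization of time-invariant nonlinear systems. \emph{Automatica}, 39:1437--1443, 2003.
\bibitem{Wil} J.~C. Willems. Dissipative dynamical systems. Part I: General theory. \emph{Arch. Rational Mech. Anal.}, 45:321--351, 1972.
\end{thebibliography}

\end{document}
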